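# Run Sizes and Optimal Designs for Learning the Latent Mapping in Experiments with Quantitative-Sequence Factors

Claude

*Autonomous unpublished manuscript*

> **Abstract:** The mapping-based additive Gaussian process (MaGP) represents each of the $k$ order positions in a quantitative-sequence experiment by an unknown point in $\mathbb R^t$. We ask how many noisy runs are needed to learn these points. For large $k$, the answer is $t$ runs per position. With $ck$ runs, the best one-shot design locates a fraction $\min(1,c/t)$ of the positions to within $k^{-a}$, for every $0<a<1/2$. No polynomial number of runs reaches $a>1/2$. The limit is attained by explicit designs with two dose levels. Active learning cannot improve it when $a>1/4$, although it reaches any fixed accuracy with $o(k)$ runs. In contrast, for every sequence design and all but an exponentially small fraction of Latin hypercube dose designs, no fixed multiple of $k$ runs gives a consistent estimate of the mapping.

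## 1 Introduction

In a quantitative-sequence (QS) experiment, each run specifies how much of each of $k$ components is used and in which order the components are added. Drug combination studies and job scheduling are typical examples. Xiao et al. (2022) modeled such experiments by the MaGP, which maps every order position to a latent point in $\mathbb R^t$. All components share this mapping. It describes which positions act alike, and it determines how a response at one sequence informs predictions at another.

For $t=2$, Xiao et al. suggested starting from a space-filling design with $4k-3$ runs, one per covariance parameter, or with $2+k(k+3)/2$ runs if the budget allows. Their goal was optimization. To our knowledge, it has not been asked whether experiments of these sizes can reveal the mapping, or what the right size is.

Counting parameters does not settle this. The latent points enter only through $k$ unknown random functions, and each run returns one noisy sum of their values. The direct approach is to measure $p$ components at every position and compute sample correlations. Its error is of order $p^{-1/2}$, so it spends about $k^{1+2a}$ runs to reach accuracy $k^{-a}$. Table 1 summarizes what is possible.

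**Table 1.** Asymptotic number of runs per located position.

| Accuracy | Best one-shot design | Best sequential scheme | Typical Latin hypercube |
|---|---|---|---|
| fixed, small $\delta$ | at most $t$ | $0$ | unbounded as $\delta\to0$ |
| $k^{-a}$, $0<a\le 1/4$ | $t$ | between $2at/(1+2a)$ and $t$ | unbounded |
| $k^{-a}$, $1/4<a<1/2$ | $t$ | $t$ | unbounded |
| $k^{-a}$, $a>1/2$ | superpolynomial | superpolynomial | superpolynomial |

This work makes three contributions. First, we find the exact asymptotic run size and the best accuracy exponent. Second, we construct *scan designs* that attain both, without knowledge of the variance and dose-correlation parameters. Third, we show where active learning helps, and we prove that Latin hypercube doses typically hide the mapping.

Section 2 reviews related work. Section 3 formulates the problem and gives the main result. Section 4 treats active learning, Section 5 treats designs, and Section 6 concludes. Proofs are collected in the Supplementary Materials.

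## 2 Brief Literature Review

The QS-designs of Xiao et al. (2022) combine pair-balanced sequences with maximin Latin hypercube designs (LHDs). Wang, Liu and Xiao (2025) improved their distance and orthogonality properties. Neither paper gives guarantees for estimating the mapping. For Gaussian processes with known inputs, space-filling designs are known to estimate covariance parameters poorly (Zhu and Stein, 2005; Zhang, Cole and Gramacy, 2021). Theorem 4 is a strong form of this phenomenon.

Latent inputs for Gaussian processes go back to Lawrence (2005), and Zhang et al. (2020) used them for qualitative factors. Yerramilli et al. (2022) studied their posterior uncertainty, and Deng and Wu (2026) gave identifiability conditions. The closest recovery theory that we know is that of Whiteley, Gray and Rubin-Delanchy (2022). They recover latent geometry from a growing number of random fields, each observed at every latent point. Here there are only $t$ observations per latent point, and a component can occupy only one position in a run.

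In compressed sensing, Wu and Verdú (2012) showed that the information dimension of a signal is the number of measurements needed for an error proportional to the noise. They also showed that nonlinear encoders can use fewer measurements when a larger error is allowed. The MaGP is nonlinear in the mapping, so their result does not give our lower bound, and their decoder knows the encoder, which ours does not. Krieg, Novak and Ullrich (2025) showed that adaptive nonlinear measurements can beat a dimension count. Theorem 2(iii) has the same flavor.

We borrow several classical ideas. The designs use weighing (Hotelling, 1944) and group screening (Watson, 1961). Their analysis uses skeleton approximation of matrices (Goreinov, Tyrtyshnikov and Zamarashkin, 1997), and the principle that one measurement more than the dimension identifies a typical point (see Wu and Verdú, 2012). The lower bounds use ideas from quantitative Sard theorems (Yomdin and Comte, 2004), Mahler's (1962) inequalities and Bayesian regret bounds (Kakade and Ng, 2005).

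## 3 Recovering the Mapping in the MaGP Model

### 3.1 Problem Formulation

A run consists of doses $x\in[0,1]^k$ and a permutation $o$, where component $h$ is placed at position $o_h$. The mapping is $z=(z_1,\dots,z_k)$ with $z_j\in\mathbb R^t$. The MaGP model is

$$
Y(x,o)=\mu+\sum_{h=1}^kG_h(x_h,z_{o_h})+\epsilon .
$$

The $G_h$ are independent centered Gaussian fields, drawn once for the whole experiment, with

$$
\operatorname{Cov}\{G_h(x,u),G_h(x',u')\}=\sigma_h^2\exp\{-\theta_h(x-x')^2-|u-u'|^2\}.
$$

The errors of different runs are independent $N(0,\tau^2)$.

We fix $t\ge1$, $\tau>0$ and $A\ge2$, and let $k\to\infty$. The unknown parameters are *admissible* if $\sigma_h^2,\theta_h\in[1/A,A]$, all $z_j\in[-A,A]^t$, and the following condition holds.

**(S)** Some cube $\mathcal B\subset[-A,A]^t$ of side $1/A$, cut into $\lceil\log^2k\rceil^t$ equal subcubes, has at least $k/\log^{2t+1}k$ of the $z_j$ in each subcube.

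Condition (S) says that the mapping uses all $t$ dimensions somewhere. It holds with probability tending to one for a sample from any fixed density that is bounded below on such a cube.

The mapping is identifiable only up to an isometry $U$ of $\mathbb R^t$. We therefore score an estimate $\hat z$ by the fraction of positions that it locates to within $\delta$:

$$
F_\delta(\hat z,z)=\max_U\frac1k\#\{j:|\hat z_j-Uz_j|\le\delta\}.
$$

Let $\mathcal R_{\rm one}(n,\delta)=\sup\inf EF_\delta$. The supremum is over estimators and possibly randomized one-shot designs with at most $n$ runs, and the infimum is over admissible parameters. Define $\mathcal R_{\rm seq}(n,\delta)$ in the same way for sequential schemes, in which a run may depend on earlier responses. Clearly $\mathcal R_{\rm one}\le\mathcal R_{\rm seq}$.

### 3.2 The Exact Run Size

**Theorem 1.**

*(i) If $n/k\to c\in(0,\infty)$ and $0<a<1/2$, then $\mathcal R_{\rm one}(n,k^{-a})\to\min(1,c/t)$.*

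*(ii) If $a>1/2$ and $n$ is bounded by a power of $k$, then $\mathcal R_{\rm seq}(n,k^{-a})\to0$.*

The limit in (i) does not depend on $a$. Asking only for accuracy $k^{-0.01}$ saves nothing over asking for $k^{-0.49}$. For the 2d-MaGP, $2k$ runs, about half the number of covariance parameters, locate all but $o(k)$ positions to within $k^{-1/2+o(1)}$. A quadratic run size cannot improve this exponent.

## 4 Active Learning of the Mapping

A sequential scheme can first learn some of the $G_h$ and then use them as instruments. The benefit depends on the accuracy required.

**Theorem 2.** *Let $n/k\to c\in(0,\infty)$.*

*(i) If $1/4<a<1/2$, then $\mathcal R_{\rm seq}(n,k^{-a})\to\min(1,c/t)$.*

*(ii) For every $a>0$, $\limsup\mathcal R_{\rm seq}(n,k^{-a})\le\{1+1/(2a)\}c/t$.*

*(iii) For every fixed $\delta>0$, $\mathcal R_{\rm seq}(n,\delta)\to1$, however small $c$ is.*

By (i), no acquisition function beats the best one-shot design at high accuracy. By (iii) and a diagonal argument, some sequential scheme with $o(k)$ runs locates all but $o(k)$ positions with vanishing error. It uses far fewer runs than the mapping has parameters. It selects components whose effects happen to resemble step functions, so that one response encodes the approximate locations of many positions.

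## 5 Optimal Designs for Mapping Recovery

### 5.1 Construction of Scan Designs

Define the dose effect $H_h(u)=G_h(1,u)-G_h(0,u)$. These are independent Gaussian fields with covariances $v_he^{-|u-u'|^2}$, where $v_h=2\sigma_h^2(1-e^{-\theta_h})$ lies in a fixed compact subset of $(0,\infty)$.

A *scan* consists of $n_0$ runs with a common sequence $o$. Disjoint groups of components are assigned to distinct nonconstant columns of a normalized Hadamard matrix of order $n_0$. A group receives dose 1 where its column is $+1$, and all remaining doses are 0. By orthogonality, the contrast for a group $S$ gives the *reading*

$$
\sum_{h\in S}H_h(z_{o_h})+N(0,4\tau^2/n_0).
$$

A scan is *plain* if its groups are single components, and *pooled* otherwise.

**Example 1.** Keep the sequence fixed, and give three components the doses $(1,1,1)$, $(0,1,0)$, $(1,0,0)$ and $(0,0,1)$. Then $(y_1-y_2+y_3-y_4)/2$ is a reading of $H_1(z_{o_1})$. The mean and all other components cancel.

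Fix $\gamma\in(0,1/4)$ and a power of two $m$. Choose $s=m(2^r-1)$ of order $k^{1-2\gamma}$, and call the first $s$ components *probes*. A plain scan of all probes takes $s+m$ runs, and a scan in groups of $m$ takes $(s+m)/m$ runs. Put

$$
M=\lceil\log^{2t+3}k\rceil,\qquad q=\lceil k^\gamma\rceil,\qquad d=\lceil\log k/\sqrt{\log\log k}\,\rceil .
$$

The scan design has two parts, both fixed before any response is seen.

1. **Calibration.** Split the probes into blocks $P_0,P_1,\dots$ of sizes between $M$ and $2M$. Draw equally many disjoint random sets $Q_0,Q_1,\dots$ of $M$ positions. Join each probe in $P_\nu$ to every position in $Q_\nu\cup Q_{\lfloor\nu/q\rfloor}$. This bipartite graph has maximum degree at most $2M(q+1)$, so by König's theorem it splits into that many matchings. Extend each matching to a sequence and run a plain scan. This takes $k^{1-\gamma+o(1)}$ runs.

2. **Location.** Take as many disjoint batches of $s$ positions as $k$ and the budget allow. Number the positions of a batch, and the probes, from $0$ to $s-1$. For $l=0,\dots,t$, place probe $i+lm\pmod s$ at position $i$. Use plain scans for $l\ge1$. For $l=0$, pool consecutive groups of $m$ probes. A batch takes $(t+1/m)(s+m)$ runs.

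The tree pattern in the first part responds to the sequence constraint. A precise reading needs a long scan, so a calibration of $o(k)$ runs can show each probe only a few positions, and each position only a few probes. In the second part, $t$ plain readings leave finitely many candidates for each latent point. One pooled reading then resolves $m$ of these ambiguities together.

### 5.2 Estimation

Each fit below minimizes the largest absolute discrepancy.

1. For $h\in P_0$ and $j\in Q_0$, let $\tilde H_{hj}$ be the reading. For $h\in P_\nu$ with $\nu\ge1$, put $\nu'=\lfloor\nu/q\rfloor$. Fit the readings of $h$ on $Q_{\nu'}$ by a combination of those of the probes $p\in P_{\nu'}$, with weights $|\hat\omega_p|\le\log k$. Set $\tilde H_{hj}=\sum_p\hat\omega_p\tilde H_{pj}$ for $j\in Q_0$.
2. For $j,l\in Q_0$, put $S_{jl}=s^{-1}\sum_h\tilde H_{hj}\tilde H_{hl}$. Fit $S_{jl}/S_{jj}$ by $\exp(-|\tilde z_j-\tilde z_l|^2)$, with $\tilde z_j\in[-A,A]^t$.
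3. For each probe, fit a polynomial $\hat H_h$ of degree at most $d$ to the pairs $(\tilde z_j,\tilde H_{hj})$, $j\in Q_0$.
4. Let $K$ be the ball of radius $4A\sqrt t$ about the origin. For each group of $m$ positions, choose the $\hat z_j\in K$ to fit its $tm+1$ readings, using $\hat H_h$ in place of $H_h$.

**Theorem 3.** *Let $n/k\to c\in(0,\infty)$ and $a<1/2-\gamma$. Uniformly over admissible parameters, the scan design and this estimator satisfy*

$$
EF_{k^{-a}}\ge\min\{1,\ c/(t+1/m)\}-o(1).
$$

### 5.3 Latin Hypercube Designs

Write a QS design as $(X,O)$, with dose part $X$ and sequence part $O$. The matrix $X$ is an LHD if each column is a permutation of the levels $(i-1/2)/n$, $i=1,\dots,n$.

**Theorem 4.** *Let $n/k\to c\in(0,\infty)$. Let the $z_j$ be independent and uniform on $[0,1]^t$, and let the other parameters have known admissible values. There is a constant $C$ such that, for large $k$ and every $O$, all but a fraction $\exp(-k^{3/2})$ of the LHDs $X$ have the following property. Every estimator based on $(X,O)$ satisfies*

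$$
EF_\delta\le C/\log(1/\delta)\qquad\text{for all }e^{-k}\le\delta\le1/2 .
$$

Thus such a design locates a vanishing fraction of the positions at any vanishing accuracy. This holds for $4k-3$ runs or for $1000k$ runs, even if $O$ is pair-balanced and maximin. Since $e^k\,n!\exp(-k^{3/2})\to0$, the conclusion survives choosing the best of $e^k$ random LHDs and then optimizing its row order against $O$. The theorem does not cover every specially constructed LHD. The $k$-run algebraic QS-designs are, however, limited to a fraction $1/t$ at accuracy $k^{-a}$ by Theorem 1.

## 6 Discussion

Learning the mapping costs one run per latent coordinate, and learning the functions through which it is observed costs asymptotically nothing. The designs that achieve this differ sharply from space-filling designs. They use few sequences and two dose levels, and they keep most components at a fixed dose.

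The results are asymptotic. We have not tuned the calibration, and its cost is negligible only for very large $k$. The results also concern the mapping alone, so they do not show that QS-designs are poor starting points for optimization.

Three cases remain open: the exact sequential constant for $a\le1/4$, the one-shot constant at fixed accuracy, and the boundary $a=1/2$. Matérn kernels would need new arguments, because our proofs use the analyticity of the Gaussian kernel.

## 7 Supplementary Materials

Throughout, $C$ denotes positive constants that do not depend on $k$ and may change between lines. "Whp" means with probability tending to one, uniformly over admissible parameters. We write $I$ for mutual information, $\mathsf h$ for differential entropy, and $N=tk$. Note that $d=o(\log k)$ and $d\log d/\log k\to\infty$.

### 7.1 Two Preliminary Lemmas

Call an entire function $f$ *tame* if $|f(\zeta)|\le C(\log k)e^{C|\zeta|^2}$ for all complex vectors $\zeta$.

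**Lemma 1.** *Whp all the $G_h$, and hence all the $H_h$, are tame. On a fixed bounded set, the derivatives of any fixed order of a tame function are $O(\log k)$, and its Taylor polynomial of degree $d$ has error smaller than any fixed power of $1/k$.*

**Proof.** With $\zeta=(\sqrt{\theta_h}x,u)$ and independent standard normal $\xi_{h\alpha}$, we can write

$$
G_h=\sigma_he^{-\zeta\cdot\zeta}\sum_\alpha\xi_{h\alpha}e_\alpha(\zeta),\qquad e_\alpha(\zeta)=(2^{|\alpha|}/\alpha!)^{1/2}\zeta^\alpha .\tag{1}
$$

Whp $|\xi_{h\alpha}|\le(1+|\alpha|)\log k$ for all $h$ and $\alpha$. By Cauchy–Schwarz, the sum in (1) is then at most $\log k\,\{\sum_\alpha(1+|\alpha|)^22^{-|\alpha|}\}^{1/2}e^{2|\zeta|^2}$ in modulus. This proves tameness. Cauchy's estimates give the derivative bounds. Applied at radius $\sqrt d$, they bound the Taylor remainder by $C(\log k)(C/\sqrt d)^d$. ∎

Let $[z]_L$ be the list of cells, in the grid of mesh $1/L$, that contain $z_1,\dots,z_k$.

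**Lemma 2.** *Let the $z_j$ be independent and uniform on $[0,1]^t$. Let $L_0$ divide $L$, with $L\le e^k$ and $\delta\le1/L$. Then every random $\hat z$ satisfies*

$$
kt\log(L/L_0)\,EF_\delta(\hat z,z)\le I([z]_L;\hat z\mid[z]_{L_0})+Ck .
$$

**Proof.** Let $\bar z_j$ be the center of the cell of $z_j$. Given $\hat z$, consider the isometries $V$ that send some $\hat z_{j_0}$ to some cell center, and whose linear part lies in a fixed $1/L$-net of the orthogonal group. There are at most $k(CL)^C$ of them. Put

$$
T=\max_V\#\{j:|V\hat z_j-\bar z_j|\le C/L\}.
$$

The $\hat z_j$ counted by $F_\delta$ lie within a bounded distance of one another. Taking $j_0$ among them and rounding $U^{-1}$ shows that $T\ge kF_\delta$.

Let $E_0$ be expectation when $[z]_L$ and $\hat z$ are made conditionally independent given $[z]_{L_0}$. Conditionally on $\hat z$ and $[z]_{L_0}$, each count is then a sum of independent Bernoulli variables with means at most $C(L_0/L)^t$. With $\lambda=t\log(L/L_0)$, we get $E_0e^{\lambda T}\le k(CL)^C(1+C)^k\le e^{Ck}$. The Donsker–Varadhan inequality $\lambda ET\le I+\log E_0e^{\lambda T}$ finishes the proof. ∎

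### 7.2 Proof of Theorem 3

Write $\eta$ for deterministic bounds of the form $k^{-1/2+\gamma+o(1)}$, which may change between lines. Whp every reading has error at most $\eta$.

**Lemma 3.** *Whp there is an isometry $U$ with $U[-A,A]^t\subset K$ such that $\sup_K|\hat H_h-H_h\circ U^{-1}|\le\eta$ for every probe $h$.*

**Proof.** *Extrapolation.* By (S), a given $Q_\nu$ misses a given subcube with probability at most $\exp(-\log^2k)$. So whp every $Q_\nu$ meets every subcube.

Let $f$ be a polynomial of degree at most $d$. Markov's polynomial inequality bounds its partial derivatives on $\mathcal B$ by $2Ad^2\sup_{\mathcal B}|f|$. Since $d=o(\log k)$, it follows that $\sup_{\mathcal B}|f|\le2\max_{j\in Q_\nu}|f(z_j)|$. Outside an interval, a polynomial grows at most as fast as the Chebyshev polynomial with the same degree and maximum. Applying this in each coordinate gives, on any fixed bounded set,

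$$
|f|+|\nabla f|\le C^d\max_{j\in Q_\nu}|f(z_j)|,\qquad C^d=k^{o(1)}.\tag{2}
$$

Since $C^d\eta\to0$, (2) remains true, with twice the constant, if each $z_j$ is moved by at most $\eta$.

*Step 1.* Let $T_h$ be the Taylor polynomial of $H_h$ of degree $d$. Then $T_h=\sqrt{v_h}\Lambda g_h$, where $\Lambda$ is a common linear map and the $g_h$ are independent standard normal vectors of dimension $r_0\le(d+1)^t=o(M)$.

An $r_0\times M$ standard Gaussian matrix has least singular value at least $\sqrt M-\sqrt{r_0}-w$ with probability at least $1-e^{-w^2/2}$ (Davidson and Szarek, 2001). Take $w=\sqrt M/3$, and note that whp all $|g_h|\le\sqrt M$. So whp, for all $h$ and $\nu'$, we have $T_h=\sum_{p\in P_{\nu'}}\omega_pT_p$ with $|\omega_p|\le C$.

The fit in Step 1 therefore has discrepancy at most $\eta$. Hence the polynomial $T_h-\sum_p\hat\omega_pT_p$ is at most $\eta$ in modulus on $Q_{\nu'}$, and by (2) on all of $[-A,A]^t$. Each generation of the recursion thus multiplies the error by at most $2M\log k$ and adds $\eta$. There are at most $\lceil1/\gamma\rceil$ generations, so

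$$
|\tilde H_{hj}-H_h(z_j)|\le\eta\qquad(h\le s,\ j\in Q_0).
$$

*Step 2.* Let $\bar v$ be the mean of $v_1,\dots,v_s$. Chebyshev's inequality for the $M^2$ pairs gives $|S_{jl}-\bar ve^{-|z_j-z_l|^2}|\le\eta$ whp. So the squared distances among the $\tilde z_j$ match those among the $z_j$ to within $\eta$.

The set $Q_0$ contains $t+1$ points within $o(1)$ of a corner of $\mathcal B$ and its $t$ neighboring corners. The Gram matrix of their $t$ edge vectors is uniformly well conditioned and is matched to within $\eta$. Hence some isometry $U$ matches these points to within $\eta$. Every other point is determined by its inner products with the edge vectors, so $|\tilde z_j-Uz_j|\le\eta$ for all $j\in Q_0$. This also gives $U[-A,A]^t\subset K$.

*Step 3.* By Lemma 1, the candidate $T_h\circ U^{-1}$ has discrepancy at most $\eta$. So $\hat H_h\circ U-T_h$ is at most $\eta$ in modulus at the points $U^{-1}\tilde z_j$. Now apply the perturbed form of (2). ∎

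We turn to Step 4. Fix a group, and label its positions $1,\dots,m$. Let $H_{il}$ be the dose effect of the probe at position $i$ in scan $l$. These $m(t+1)$ probes are distinct, so their fields are independent.

The candidate $(Uz_i)_i$ has discrepancy at most $\eta$. Hence the errors $u_i=U^{-1}\hat z_i-z_i$, which lie in a fixed closed ball $K'$, satisfy

$$
|H_{il}(z_i+u_i)-H_{il}(z_i)|\le\eta\quad(l\ge1),\qquad
\Big|\sum_i\{H_{i0}(z_i+u_i)-H_{i0}(z_i)\}\Big|\le\eta .\tag{3}
$$

Define $V_i:\mathbb R^t\to\mathbb R^t$ by the coordinates $v_{il}^{-1/2}\{H_{il}(z_i+u)-H_{il}(z_i)\}$, $l=1,\dots,t$, where $v_{il}$ is the variance of $H_{il}$. By stationarity, the joint law of the $V_i$ depends on neither $k$ nor the parameters.

Almost surely every zero of $V_i$ is nondegenerate. At $u=0$ this holds because the Jacobian has independent normal entries. Elsewhere, apply Bulinskaya's lemma on compact sets that exclude $0$. It states that a $C^2$ random field from $\mathbb R^t$ to $\mathbb R^t$ with uniformly bounded one-point densities almost surely has no degenerate zero (Azaïs and Wschebor, 2009, Proposition 6.5).

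The zero set $Z_i$ of $V_i$ in $K'$ is therefore finite, and $|V_i(u)|\ge\kappa_i\operatorname{dist}(u,Z_i)$ on $K'$ for a random $\kappa_i>0$. So whp the first part of (3) puts each $u_i$ within $\eta\log k$ of some $u_i^*\in Z_i$. By Lemma 1, the sum in (3) evaluated at $u^*$ is then $O(\eta\log^2k)$.

Given the $V_i$, that sum is centered normal at each point of the finite set $\prod_iZ_i$, with variance at least $C^{-1}\sum_i(1-e^{-|u_i^*|^2})$. By dominated convergence, whp it is not this small at any nonzero point. Thus $u^*=0$, and $|u_i|\le\eta\log k\le k^{-a}$.

Each group therefore succeeds whp, with the same isometry $U$. The batches cover a fraction $\min\{1,c/(t+1/m)\}-o(1)$ of the positions. ∎

### 7.3 Proof of Theorem 1

Theorem 3, with $\gamma$ small and $m$ large, gives $\liminf\mathcal R_{\rm one}\ge\min(1,c/t)$. The converse rests on the following lemma. It says that $n$ polynomials of low degree reveal little more than $n$ coordinates at any resolution, however ill-conditioned they are.

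**Lemma 4.** *Let $P:[0,1]^N\to\mathbb R^n$, $n\le N$, be a polynomial map of degree at most $d$. Suppose that its $n\times n$ Jacobian minors $J_S$ are not all identically zero, and have degree at most $D$ in each variable. If $Z$ is uniform on $[0,1]^N$, then*

$$
I([Z]_L;P(Z))\le n\log L+N\{2D+\log(6d^2)\}.
$$

**Proof.** Let $J^*=\max_S\sup_{[0,1]^N}|J_S|$. We first show that

$$
\operatorname{vol}P([0,1]^N)\le(6d)^NJ^*.\tag{4}
$$

The cube has $3^N$ open faces, and those of dimension below $n$ have null images. For any other face $E$, with free coordinates $T$, and for $w\in\mathbb R^N$, put

$$
W_E=\{(z,\lambda)\in E\times\mathbb R^n:\ \nabla_T(\lambda\cdot P)(z)=w_T\}.
$$

By the theorems of Sard and Fubini, we can choose $w$ with two properties. Every $W_E$ is an $n$-dimensional manifold or is empty. Also, for each $S\subset T$ of size $n$ and almost every $u$, all solutions of the square system $\nabla_T(\lambda\cdot P)=w_T$, $z_S=u$ are nondegenerate. By Bézout's theorem there are at most $d^N$ such solutions. The area formula then gives

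$$
\operatorname{vol}\{P(z):(z,\lambda)\in W_E\}\le\int_{W_E}|dP_1\wedge\dots\wedge dP_n|\le J^*\sum_S\int_{W_E}|dz_S|\le(2d)^NJ^*.
$$

Almost every $y$ in the image is a regular value of $P$ on every face. For such $y$, a minimizer of $w\cdot z$ on $P^{-1}(y)$ has Lagrange multipliers on its face, so it comes from some $W_E$. Summing over the faces proves (4). Consequently $\mathsf h(P(Z))\le\log J^*+N\log(6d)$.

Next choose $S$ and a point at which $|J_S|=J^*$. For $x_0\in[0,1]$ and $\zeta\in\mathbb C$,

$$
\int_0^1\log\frac{|x_0-\zeta|}{|x-\zeta|}\,dx\le2\int_0^{1/2}\log(1+1/x)\,dx<2 .
$$

Factor $J_S$ in one variable at a time, starting from the chosen point. This gives $E\log|J_S(Z)|\ge\log J^*-2ND$.

With $Z_{S^c}$ fixed, Bézout's theorem shows that $Z_S\mapsto P(Z)$ is at most $d^n$-to-one where $J_S\ne0$. The change of variables formula for entropy yields

$$
\mathsf h(P(Z)\mid[Z]_L)\ge\mathsf h(P(Z)\mid[Z]_L,Z_{S^c})\ge-n\log L+E\log|J_S(Z)|-n\log d .
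$$

Subtract this from the bound on $\mathsf h(P(Z))$. The terms $\log J^*$ cancel, and the lemma follows. ∎

**Converse in (i).** We may assume $c<t$. Take $\mu=0$, $\sigma_h=\theta_h=1$, and $z$ uniform on $[0,1]^N$. These parameters are admissible whp, so it suffices to bound the average of $EF_\delta$ over $z$. Condition on the design and on tame fields $G_h$.

By Lemma 1, the vector of mean responses is within $1/k$, in each coordinate, of a polynomial map $P(z)=\sum_jP^{(j)}(z_j)$ of degree at most $d$. Adding a suitable multiple, smaller than $1/k$, of the first $n$ coordinates of $z$ makes some Jacobian minor nonzero. Replacing the mean by $P$ changes the joint law of $z$ and the data by $O(\sqrt n/k)=o(1)$ in total variation.

Each variable occurs in at most $t$ columns of the Jacobian, so we can take $D=td$. Apply Lemmas 2 and 4 with $L_0=1$ and $L=\lfloor k^a\rfloor$. By data processing,

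$$
kt\log L\cdot EF_{k^{-a}}\le n\log L+O(kd).
$$

Since $d=o(\log k)$, we obtain $EF_{k^{-a}}\le c/t+o(1)$.

**Part (ii).** Again take $\mu=0$ and $\sigma_h=\theta_h=1$. Fix $b\in(1/2,a)$ and an integer $i_0$, and put $\lambda_i=1+ik^{-b}$ for $i=1,\dots,i_0$. Choose $z^0\in[0,1]^N$ so that every $\lambda_iz^0$ is admissible and every set of vanishing diameter contains $o(k)$ of the $z_j^0$. A uniform sample has both properties whp.

Under the mapping $\lambda z^0$, the experiment depends on $\lambda$ only through the functions

$$
e^{x^2+u\cdot u}G_h(x,\lambda u),\qquad(x,u)\in[0,1]^{t+1},
$$

which are tame whp. Replace them by their Taylor polynomials of degree $d$. Since $\tau>0$ and $n$ is polynomial in $k$, Lemma 1 and the chain rule for relative entropy show that this changes the law of the data by $o(1)$ in total variation, for any sequential scheme.

By (1), the coefficient vector of the $h$th polynomial in the basis $(e_\alpha)_{|\alpha|\le d}$ is $\Lambda_\lambda\xi_h$, where

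$$
\Lambda_\lambda=\exp\{(1-\lambda^2)Q\}\operatorname{diag}(\lambda^{\deg_ue_\alpha}).
$$

Here $Q$ is multiplication by $u\cdot u$, followed by truncation. Multiplication by $u_l^2$ sends $e_\alpha$ to $\tfrac12\{(\alpha_l+1)(\alpha_l+2)\}^{1/2}$ times another basis element, injectively, so $\|Q\|\le td$. Hence each $\Lambda_{\lambda_i}$ is within $Cdk^{-b}$ of the identity in operator norm. The relative entropy of all $k$ coefficient vectors, with respect to their law at $\lambda=1$, is at most $Cd^{t+3}k^{1-2b}\to0$. So the laws of $\hat z$ under the $i_0$ mappings agree up to $o(1)$ in total variation.

Now fix $\hat z$, and let $S_i$ be a largest set of positions that it locates under $\lambda_iz^0$. If $j,l\in S_i\cap S_{i'}$ with $i\ne i'$, comparing distances gives $|z_j^0-z_l^0|\le4k^{b-a}\to0$. These intersections therefore have size $o(k)$, and $\sum_iF_{k^{-a}}(\hat z,\lambda_iz^0)\le1+o(1)$. It follows that $\mathcal R_{\rm seq}\le1/i_0+o(1)$, and $i_0$ is arbitrary. ∎

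### 7.4 Proof of Theorem 2

**Parts (i) and (ii).** Only the upper bounds remain to be proved. Use the same uniform prior as for Theorem 1(i). Fix $b\in(0,a)$, and put $L_0=\lfloor k^b\rfloor$, $\ell=\lfloor k^{a-b}\rfloor$ and $L=\ell L_0$. Condition on tame fields, on the scheme's randomization and on $[z]_{L_0}$. Then $z=z^0+u/L_0$, with $z^0$ known and $u$ uniform on $[0,1]^N$.

Expand to a fixed order $D\ge2$ with $(D+1)b>1$. Up to a known constant, the mean response of any run is

$$
\beta^{\mathsf T}u+\chi^{\mathsf T}\phi(u)+\rho(u),
$$

where $\phi(u)$ lists the monomials of degrees $2$ to $D$ in each $u_j$. We have $|\phi(u)|^2\le Ck$. By Lemma 1, also $|\chi|^2\le Ck^{1-4b}\log^2k$ and $|\rho|\le1$.

Split each error into two independent normal halves, and reveal both

$$
y'=\beta^{\mathsf T}u+\epsilon'\quad\text{and}\quad y''=\chi^{\mathsf T}\phi(u)+\rho(u)+\epsilon''.
$$

Rescale so that each half has variance one. Let $\mathbf y=(\mathbf y',\mathbf y'')$ be the full record, which determines $\hat z$. Let $B$ and $\Gamma$ have the rows $\beta^{\mathsf T}$ and $\chi^{\mathsf T}$ of the $n$ runs. Both matrices are functions of $\mathbf y$.

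Let $p_0$ be the density of $\mathbf y$ when the same scheme is run with $\rho=0$, and with $u$ and $\phi$ replaced by independent standard normal vectors. Integrating out these vectors for fixed $\mathbf y$ shows that $p_0(\mathbf y)$ is the $N(0,\mathbf I+BB^{\mathsf T})$ density at $\mathbf y'$ times the $N(0,\mathbf I+\Gamma\Gamma^{\mathsf T})$ density at $\mathbf y''$. Under the true law,

$$
\mathbf y'^{\mathsf T}(\mathbf I+BB^{\mathsf T})^{-1}\mathbf y'=\min_w\{|w|^2+|\mathbf y'-Bw|^2\}\le|u|^2+|\epsilon'|^2 .
$$

The corresponding form in $\mathbf y''$ is at most $|\phi(u)|^2+|\rho+\epsilon''|^2$. Therefore

$$
E[-\log p_0(\mathbf y)]\le\tfrac12E\log\det(\mathbf I+BB^{\mathsf T})+\tfrac12E\log\det(\mathbf I+\Gamma\Gamma^{\mathsf T})+Ck .
$$

Given $[z]_L$, the vector $u$ is uniform on a cube of side $1/\ell$. Its density is at most $C^N$ times the normal density with the same center and covariance $\ell^{-2}\mathbf I$. The likelihood factor of $\mathbf y''$ is at most one. So for every $\mathbf y$,

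$$
p(\mathbf y\mid[z]_L)\le C^N\det(\mathbf I+\ell^{-2}BB^{\mathsf T})^{-1/2}\le C^N\ell^n\det(\mathbf I+BB^{\mathsf T})^{-1/2}.
$$

The determinants involving $B$ cancel. Using Hadamard's inequality for the remaining one, we get

$$
I([z]_L;\mathbf y\mid[z]_{L_0})\le E\log\frac{p(\mathbf y\mid[z]_L)}{p_0(\mathbf y)}\le n\log\ell+\frac n2\log(1+Ck^{1-4b}\log^2k)+Ck .
$$

Lemma 2 now gives

$$
\limsup\mathcal R_{\rm seq}(n,k^{-a})\le\frac ct\Big\{1+\frac{(1-4b)_+}{2(a-b)}\Big\}.
$$

Take $b=1/4$ for (i), and let $b\downarrow0$ for (ii).

**Part (iii).** Fix $\varepsilon>0$ and a power of two $m>2/c$. Split the positions into $m$-tuples in advance. Run the calibration, which takes $o(k)$ runs, and let $U$ be as in Lemma 3.

Independently, draw a uniformly shifted grid of cubes of diameter $\delta$. Give the cubes that meet $K$ distinct labels in $\{0,\dots,N_0-1\}$, where $N_0$ is a constant. The *core* of a cube is the concentric cube with a fraction $1-\varepsilon$ of its volume. Choose a function $g$ that equals the label on each core, with its maximum and Lipschitz constant bounded independently of the shift.

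On a fixed ball $K''\supset U^{-1}K$, the functions $N_0^i\,g\circ U$, $0\le i<m$, belong to a fixed compact set $\mathcal C\subset C(K'')$. The law of $H_h/\sqrt{v_h}$ has full support in $C(K'')$, because its reproducing kernel space contains $e^{-|u|^2}$ times every polynomial. By compactness, the probability that $H_h$ is within $1/(40m)$ of a given member of $\mathcal C$ is bounded below uniformly.

Apply the law of large numbers to a finite $1/(40m)$-net of $\mathcal C$. There is a constant $\kappa>0$ such that whp every member of $\mathcal C$ is within $1/(20m)$ of at least $\kappa s$ probe effects. By Lemma 3, for each $i$ at least $\kappa s$ probes satisfy

$$
\sup_K|\hat H_h-N_0^ig|\le1/(10m).
$$

This condition can be checked from the data. Form $s'=\lfloor\kappa s/m\rfloor$ disjoint groups, each with one such probe for every $i$. A pooled scan of at most $2s'$ runs reads these groups on $s'$ of the tuples. So $2k/m+o(k)\le n$ runs in total cover all but $o(k)$ positions.

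Whp, for every tuple $(j_0,\dots,j_{m-1})$ read, the reading differs from $\sum_iN_0^ig(Uz_{j_i})$ by less than $1/2$. With probability at least $1-m\varepsilon$, all $m$ points $Uz_{j_i}$ lie in cores. Rounding the reading and expanding it in base $N_0$ then identifies their cubes. Reporting the cube centers gives $EF_\delta\ge1-m\varepsilon-o(1)$, and $\varepsilon$ is arbitrary. ∎

### 7.5 Proof of Theorem 4

First fix $z$, and let $X$ be a uniformly random LHD. Regard $\psi_{ih}=G_h(x_{ih},z_{o_{ih}})$ as a vector in the Hilbert space spanned by the fields. These vectors have squared norm at most $A$, and different $h$ give orthogonal subspaces. Let $\Delta_i$ be the distance from $\psi_i=\sum_h\psi_{ih}$ to the span of $\psi_1,\dots,\psi_{i-1}$. The covariance matrix $\Phi$ of the responses satisfies

$$
\det\Phi\ge\prod_{i=1}^n(\tau^2+\Delta_i^2).
$$

Fix an integer $p>2c+4$, and $p$ disjoint closed intervals of length $1/(2p)$ in $[0,1]$. Call a column *rich at step $i$* if each interval holds at least a fraction $1/(4p)$ of the levels not used in its first $i-1$ rows. For $i\le n-k^{2/3}$, Hoeffding's inequality for sampling without replacement shows that a column fails to be rich with probability at most $\exp(-k^{2/3}/C)$. The columns are independent. So, except with probability $n2^k\exp(-k^{5/3}/C)$, at least half of them are rich at each such step.

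Given the first $i-1$ rows, the vectors $\psi_{i1},\dots,\psi_{ik}$ are independent. For a rich column, the covariance operator of $\psi_{ih}$ has $p-1$ eigenvalues above a constant $\lambda>0$. Indeed, its $(p-1)$th eigenvalue is positive, because the Gaussian kernel is strictly positive definite. That eigenvalue is also continuous in $\sigma_h$, $\theta_h$ and the dose distribution, which range over a compact set. If half the columns are rich, projecting off fewer than $n$ dimensions leaves

$$
E(\Delta_i^2\mid\text{earlier rows})\ge\lambda\{(p-1)k/2-n\}\ge\lambda k .
$$

Talagrand's (1995) convex distance inequality implies that a convex 1-Lipschitz function of independent blocks, each of norm at most $\sqrt A$, differs from its median by more than $w$ with probability at most $4e^{-w^2/(16A)}$. The distance $\Delta_i$ is such a function. Hence, at these steps, $\Delta_i^2<\lambda k/4$ has conditional probability at most $e^{-k/C}$. This happens at more than $k^{2/3}$ of them with probability at most $2^n\exp(-k^{5/3}/C)$. Altogether, except with probability $\exp(-k^{5/3}/C)$,

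$$
\log\det\Phi\ge n\log k-Ck.\tag{5}
$$

Now average over $z$. By Markov's inequality, all but a fraction $k\exp(-k^{5/3}/C)\le\exp(-k^{3/2})$ of the LHDs satisfy (5) outside a set of mappings of probability at most $1/k$. On that set, $\log\det\Phi\ge n\log\tau^2$. For these designs, the responses $y$ therefore satisfy

$$
I(z;y)\le\frac n2\log(Ak+\tau^2)-\frac12E\log\det\Phi\le Ck .
$$

Lemma 2, with $L_0=1$ and $L=\lfloor1/\delta\rfloor$, completes the proof. ∎

## References

Azaïs, J.-M. and Wschebor, M. (2009), *Level Sets and Extrema of Random Processes and Fields*, Wiley.

Davidson, K. R. and Szarek, S. J. (2001), "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, Vol. 1.

Deng, L. and Wu, C. F. J. (2026), "A general framework for modeling Gaussian process with qualitative and quantitative factors," arXiv:2602.16328.

Goreinov, S. A., Tyrtyshnikov, E. E. and Zamarashkin, N. L. (1997), "A theory of pseudoskeleton approximations," *Linear Algebra and its Applications*, 261.

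Hotelling, H. (1944), "Some improvements in weighing and other experimental techniques," *Annals of Mathematical Statistics*, 15.

Kakade, S. M. and Ng, A. Y. (2005), "Online bounds for Bayesian algorithms," *Advances in Neural Information Processing Systems*, 17.

Krieg, D., Novak, E. and Ullrich, M. (2025), "How many continuous measurements are needed to learn a vector?" arXiv preprint.

Lawrence, N. (2005), "Probabilistic non-linear principal component analysis with Gaussian process latent variable models," *Journal of Machine Learning Research*, 6.

Mahler, K. (1962), "On some inequalities for polynomials in several variables," *Journal of the London Mathematical Society*, 37.

Talagrand, M. (1995), "Concentration of measure and isoperimetric inequalities in product spaces," *Publications Mathématiques de l'IHÉS*, 81.

Wang, Y., Liu, S. and Xiao, Q. (2025), "Optimal design of experiments with quantitative-sequence factors," arXiv:2502.03241.

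Watson, G. S. (1961), "A study of the group screening method," *Technometrics*, 3.

Whiteley, N., Gray, A. and Rubin-Delanchy, P. (2022), "Discovering latent topology and geometry in data: a law of large dimension," arXiv:2208.11665.

Wu, Y. and Verdú, S. (2012), "Optimal phase transitions in compressed sensing," arXiv:1111.6822.

Xiao, Q., Wang, Y., Mandal, A. and Deng, X. (2022), "Modeling and active learning for experiments with quantitative-sequence factors," arXiv:2209.02644.

Yerramilli, S., Iyer, A., Chen, W. and Apley, D. W. (2022), "Fully Bayesian inference for latent variable Gaussian process models," arXiv:2211.02218.

Yomdin, Y. and Comte, G. (2004), *Tame Geometry with Application in Smooth Analysis*, Springer.

Zhang, B., Cole, D. A. and Gramacy, R. B. (2021), "Distance-distributed design for Gaussian process surrogates," *Technometrics*, 63.

Zhang, Y., Tao, S., Chen, W. and Apley, D. W. (2020), "A latent variable approach to Gaussian process modeling with qualitative and quantitative factors," *Technometrics*, 62.

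Zhu, Z. and Stein, M. L. (2005), "Spatial sampling design for parameter estimation of the covariance function," *Journal of Statistical Planning and Inference*, 134.
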